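# On the accuracy of the fixed-point equations for extremely diluted symmetric $Q$-Ising neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The zero-temperature parallel dynamics of extremely diluted symmetric $Q$-Ising networks is compared with the fixed-point equations that Bollé, Jongen and Shim obtained from a Maxwell construction. The loading $\alpha$ is small, the patterns are symmetrically distributed and strictly stable at $\alpha=0$, and the network starts in a pattern. Let $d(t)$ be the Hamming distance to that pattern and $d_*$ its exponentially small fixed-point value. For every finite $Q$ and $1\ll t\ll\alpha^{-2}$ we prove that $d_*-d(t)=d_*^{7/3+o(1)}$ at even times, whereas $|d_*-d(t)|\le d_*^{8/3-o(1)}$ at odd times. So no time-independent value describes these times with an exponent better than $7/3$, and the Maxwell construction attains this exponent. For $Q=2$ the upper bounds extend to all later times, and an error of order at least $\alpha^{-2}d_*^3$ remains at one of any two consecutive late times. For the equidistant $Q=3$ model with uniform patterns and gain $b\ne1/2$, the recursive scheme of the same authors is less accurate than their fixed-point equations at every fixed $t\ge5$.

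## 1 Introduction

In an extremely diluted network with asymmetric couplings the local field is Gaussian, and the stationary states are the fixed points of a closed recursion [1]. With symmetric couplings each neuron feels its own past. The first steps of this dynamics were computed for $Q=2$ in [2,3]. For arbitrary $Q$, Bollé, Jongen and Shim [4] proposed a recursive scheme in which the feedback comes from the preceding time step only. They also froze the local field and applied a Maxwell construction (cf. [5]). This gave approximate fixed-point equations, later identified with the replica-symmetric ones [6]. For $Q=2$ they noticed that the overlap oscillates on its way to the attractor.

The exact feedback is now known to involve the whole past [7,8]. Bollé, Busquets Blanco and Verbeiren [9] showed that the scheme of [4] is a short-memory approximation, and explained why its errors are hard to see during retrieval. A process with full memory was derived rigorously for majority dynamics on trees in [10]. Remanence and differences between even and odd times have been studied numerically [7,11]. There are rigorous bounds on the residual error of the Hopfield model at small loading [12]. In the Sherrington–Kirkpatrick model, stable algorithms cannot find states with a gap in the local fields [13], while the Maxwell construction predicts such a gap [14]. To our knowledge, the size of the error of the fixed-point equations has not been determined, even heuristically.

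Our purpose is to determine this error and to see how far it could be reduced. We work at small loading $\alpha$, with symmetrically distributed patterns that are strictly stable at $\alpha=0$, and we start in a pattern. The fixed-point value $d_*$ of the Hamming distance $d(t)$ is then exponentially small in $1/\alpha$.

One might expect corrections in integer powers of $d_*$. Instead, for every finite $Q$ and $1\ll t\ll\alpha^{-2}$, the error is $d_*^{7/3+o(1)}$ at even times and at most $d_*^{8/3-o(1)}$ at odd times. In this range no theory that assigns a single value to the Hamming distance, with or without replica symmetry, can improve on the exponent $7/3$. The upper bounds hold up to time $e^{1/d_*}$, and without time limit for $Q=2$.

The exponents arise as follows. Only a fraction of about $d_*$ of the neurons lies near a threshold, and the initial state pushes these neurons towards the pattern with a field of about $d_*$. The distance between configurations obeys a square-root law (cf. [7]). As a result a neuron keeps its memory of this push through successive double steps with probabilities of about $d_*^{1/4},d_*^{1/16},\dots$, and $2+\frac14+\frac1{16}+\dots=\frac73$. All contributions of order $d_*^2$ cancel by a reflection symmetry, which is the dynamical origin of the Maxwell rule.

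We say more about the two models treated numerically in [4], with $Q=2,3$, equidistant states and uniform patterns. For both, the exponent $8/3$ is sharp in the same range of times. For $Q=3$ and gain $b\ne1/2$, the short-memory scheme has error $d_*^{2+2^{3-t}+o(1)}$ at each fixed $t\ge5$, which exceeds the error of the fixed-point equations. For $Q=2$ and $t\to\infty$ at fixed small $\alpha$, the exponent of the largest error lies between $7/3$ and $3$. We do not determine it in that limit.

Section 2 defines the model. Section 3 gives the exact recursion and estimates that are uniform in time. Section 4 compares the dynamics with the fixed-point equations, and Section 5 treats $Q=2,3$. Section 6 contains concluding remarks. The exact recursion is proved in the Appendix.

## 2 The model

Each of $N$ neurons takes values in $\mathcal S=\{-1=s_1<\dots<s_Q=1\}$. The entries $\xi_i^\mu\in\mathcal S$ of the $p$ patterns are independent, with a common law $\pi$ that is symmetric about $0$ and has variance $A>0$. The couplings are
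$$J_{ij}=\frac{c_{ij}}{CA}\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu ,\tag{1}$$
where $c_{ii}=0$ and the $c_{ij}=c_{ji}\in\{0,1\}$ are independent with mean $C/N$. Write $\Delta_k=s_{k+1}-s_k$ and $\bar s_k=(s_k+s_{k+1})/2$. For a gain $b>0$ the dynamics is
$$\sigma_i(t+1)=g_b\Big(\sum_jJ_{ij}\sigma_j(t)\Big),\qquad g_b(x)=s_1+\sum_{k=1}^{Q-1}\Delta_k\,\mathbf 1\{x>2b\bar s_k\}.\tag{2}$$

We start from $\sigma_i(0)=\xi_i^1$. We assume *strict stability*: every $\xi$ in the support of $\pi$ satisfies $g_b(\xi)=\xi$ and is not a jump point of $g_b$. This holds for every $\mathcal S$ at $b=1/2$, for all $b$ if $Q=2$, and for $0<b<1$ if $\mathcal S=\{-1,0,1\}$.

The overlap $m(t)$, activity $a(t)$ and Hamming distance $d(t)=A-2Am(t)+a(t)$ are the site averages of $\xi_i^1\sigma_i(t)/A$, $\sigma_i(t)^2$ and $(\xi_i^1-\sigma_i(t))^2$. They are taken in the limit $N\to\infty$, followed by $C\to\infty$ with $p/C\to\alpha$. Large $t$ and small $\alpha$ are considered only afterwards.

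Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $\xi$ in the support of $\pi$ put
$$\theta=\alpha^{-1/2},\quad \eta=\sqrt{\alpha A},\quad z_{\xi k}=\frac{2b\bar s_k-\xi}{\eta},\quad \rho_{\xi k}=\varphi(z_{\xi k}),\quad \rho=\max_{\xi,k}\rho_{\xi k}.\tag{3}$$
By stability, $z_{\xi k}$ has the sign of $\bar s_k-\xi$ and $|z_{\xi k}|\asymp\theta$. Thus $\ln(1/\rho)\asymp1/\alpha$. A pair $(\xi,k)$ is *dominant* if $\rho_{\xi k}=\rho$. For the other pairs $\rho_{\xi k}/\rho$ is exponentially small.

Throughout, $\alpha$ is sufficiently small. Positive constants $c,K$ may change from line to line. Unless stated otherwise, they and the symbols $O,o,\asymp$ depend only on $\mathcal S,\pi,b$, and are uniform in time. We write $\tilde O(x)$ for $O(\theta^Kx)$ and $\|\cdot\|$ for the $L^2$ norm. Since $\mathcal S$ is finite, any two $\mathcal S$-valued variables satisfy
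$$\Pr\{\sigma\ne\sigma'\}\asymp E|\sigma-\sigma'|\asymp\|\sigma-\sigma'\|^2.\tag{4}$$

## 3 Recursive dynamical scheme

In the thermodynamic limit a typical neuron obeys $\sigma(0)=\xi\sim\pi$ and
$$\sigma(t+1)=g_b(h(t)),\qquad h(t)=\xi m(t)+\sqrt\alpha\,\phi_t+\alpha\sum_{s<t}G(t,s)\sigma(s).\tag{5}$$
Here $\phi$ is a centred Gaussian process independent of $\xi$, and
$$m(t)=\frac{E[\xi\sigma(t)]}A,\qquad E[\phi_t\phi_s]=q(t,s):=E[\sigma(t)\sigma(s)],\qquad G(t,s)=\frac{\partial E\sigma(t)}{\partial\vartheta_s}\Big|_{\vartheta=0}.\tag{6}$$
The field $\vartheta_s$ is added to $h(s)$ with $m,q,G$ held fixed. These equations are known from generating functionals [7–9]. The Appendix proves them and shows that $q$ is nonsingular on every finite set of times. The aim of this section is to control their solution for all $t$.

**Critical values of the noise.** Write $\phi_t=\sqrt A\,m(t)(Z+\psi_t)$ with $Z=\phi_0/\sqrt A$. Then $Z$ is standard normal and independent of $\psi$. The $\psi_t$ have the same scalar products as the variables $(\sigma(t)/m(t)-\xi)/\sqrt A$. With
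$$W(t,s)=\frac{\alpha G(t,s)}{\eta m(t)},\qquad w_t=\sum_{s<t}W(t,s),\qquad \delta_k(t)=\frac{2b\bar s_k}\eta\Big(1-\frac1{m(t)}\Big)$$
we have
$$\frac{h(t)-2b\bar s_k}{\eta m(t)}=Z-z_{\xi k}+\psi_t+\delta_k(t)+\sum_{s<t}W(t,s)\sigma(s).\tag{7}$$

Suppose inductively that $W(s,\cdot)\ge0$ and $d(s),w_s\le\rho^{1/2}$ for $s\le t$. By (4), the quantities $|m(s)-1|$, $|a(s)-A|$ and $\|\psi_s\|^2$ are $O(d(s))$. By (7), $\sigma(t+1)$ is nondecreasing in $Z$ and in every $\psi_s$. So there is a function $F_{\xi k}(t+1)$ of $\psi_0,\dots,\psi_t$ such that, apart from ties,
$$\sigma(t+1)>s_k\iff Z>z_{\xi k}-F_{\xi k}(t+1),\qquad |F_{\xi k}(t+1)-\psi_t|\le w_t+|\delta_k(t)|.\tag{8}$$

This function is nondecreasing, and adding a constant to all $\psi_s$ adds the same constant to it. It is therefore 1-Lipschitz in the maximum norm. At the critical value of $Z$ one of the finitely many expressions (7) vanishes, so $F_{\xi k}$ is pieced together from functions $\psi_s+\text{const}$. Since $q$ is nonsingular, almost surely one derivative $\partial_sF_{\xi k}$ equals $1$ and the others vanish.

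The field $\vartheta_s$ shifts $\psi_s$ by $\vartheta_s/(\eta m(s))$. Hence, with $F=F_{\xi k}(t+1)$,
$$\begin{aligned}P_{\xi k}(t+1)&:=\Pr\{\sigma(t+1)>s_k\mid\xi\}=E\,\Phi(F-z_{\xi k}),\\ W(t+1,s)&=\frac1{Am(t+1)m(s)}\sum_{\xi,k}\pi_\xi\Delta_k\,E[\varphi(F-z_{\xi k})\,\partial_sF].\end{aligned}\tag{9}$$

We use repeatedly that $\varphi(x-z_{\xi k})=\rho_{\xi k}\exp(z_{\xi k}x-x^2/2)$ and that $Ee^{K\theta|F|}=1+o(1)$. Replacing $F$ by $0$ thus changes the error probabilities and $E\varphi(F-z_{\xi k})$ by factors $1+o(1)$. This closes the induction and gives, for all $t\ge1$,
$$d(t)\asymp\rho/\theta,\qquad w_t\asymp\rho,\qquad |F_{\xi k}(t)-\psi_{t-1}|\le K\rho.\tag{10}$$
The same induction shows that $W(t,s)=0$ unless $t-s$ is odd. Now $EF$ and $EF^2$ are $O(\rho)$, so a second-order expansion of (9) yields
$$(m(t),a(t),w_t)=(m(1),a(1),w_1)+\tilde O(\rho^2),\qquad t\ge1.\tag{11}$$

**Distances between configurations.** Put $D(s,t)=\|\sigma(s)-\sigma(t)\|$. By (4), $|m(s)-m(t)|\le KD(s,t)^2$. So $\sigma(s)/m(s)-\sigma(t)/m(t)$ has $L^2$ norm $\asymp D(s,t)$ and $L^1$ norm $O(D(s,t)^2)$. It follows that
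$$\|\psi_s-\psi_t\|\asymp D(s,t),\qquad |E[(\psi_s-\psi_t)\psi_j]|\le KD(s,t)^2\quad\text{for all }j.\tag{12}$$

The states $\sigma(s+1)$ and $\sigma(t+1)$ differ when, for some $k$, $Z$ lies between their critical values. That interval has length $|\psi_s-\psi_t|+O(\rho)$, and the maximum of $\varphi$ on it has $L^2$ norm $O(\rho)$. With probability at least $1/2$ we have both $|\psi_s-\psi_t|\ge cD(s,t)$ and $|\psi_s|,|\psi_t|\le1/\theta$. For a dominant pair, $\varphi\ge c\rho$ on the interval in that case. Therefore
$$c\rho D(s,t)-K\rho^2\le D(s+1,t+1)^2\le K\rho D(s,t)+K\rho^2.\tag{13}$$

Define
$$r_s=\rho\,(\theta\rho)^{-2^{-s-1}},\qquad\text{so that}\quad r_0^2=\rho/\theta,\quad r_{s+1}^2=\rho r_s,\quad r_s\downarrow\rho.\tag{14}$$
We have $D(0,t)\asymp r_0$. Inequality (13) preserves $D\le K_1r_s$ if $K_1$ is large. It preserves $D\ge c_1r_s$ if $c_1$ is small and $r_s/\rho$ exceeds a suitable constant. Hence, for all $t>s$,
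$$D(s,t)\le Kr_s,\qquad D(s,t)\ge cr_s\ \text{ if }r_s\ge K\rho.\tag{15}$$

**Feedback from earlier times.** If $\partial_sF_{\xi k}(t)=1$, then $F_{\xi k}(t)=\psi_s+z_{\xi k}-z_{\xi k'}+O(\rho)$ for some $k'$. By (10), $\psi_{t-1}-\psi_s$ then lies in a fixed set of length $O(\rho)$.

In (9) we bound $\varphi$ by $K\rho(e^{K\theta\psi_{t-1}}+e^{-K\theta\psi_{t-1}})$. These exponential weights have bounded mass and only shift the Gaussian means. So (12) and (15) give
$$W(t,s)\le K\rho^2/r_s,\qquad t\ge s+2.\tag{16}$$
When $r_s<K\rho$ this follows directly from (10).

**The number of late flips.** Let $T_0=O(\ln\theta)$ be the first index with $r_{T_0}\le2\rho$. We show that
$$\sum_{j>T_0}D(j,j+2)^4\le K\rho^4.\tag{17}$$
Gaussian integration by parts gives
$$E[\sigma(s)h(t)]=Am(s)m(t)+\alpha\sum_j\big(G(s,j)q(j,t)+G(t,j)q(j,s)\big).$$
So $B(s,t)=E[\sigma(s)h(t)]-b(a(s)+a(t))$ is symmetric. Put $L_t=B(t+1,t)$, the usual Lyapunov function of parallel dynamics. From (2),
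$$L_t-B(s,t)=E\sum_k\Delta_k\,|h(t)-2b\bar s_k|\;\mathbf 1\{\bar s_k\text{ lies between }\sigma(s)\text{ and }\sigma(t+1)\}\ \ge0.\tag{18}$$

For $s\ge1$ the indicator confines $Z$ to the interval $I$ between $Z_c=z_{\xi k}-F_{\xi k}(t+1)$ and $z_{\xi k}-F_{\xi k}(s)$. The last term of (7) is nondecreasing in $Z$. Hence the modulus of (7) lies between $|Z-Z_c|$ and $|Z-Z_c|+K\rho$.

First take $s=t-1$, so that $B(s,t)=L_{t-1}$. We have
$$\int_I|y-Z_c|\,\varphi(y)\,dy\ge\frac{(\int_I\varphi)^2}{2\max_I\varphi}.$$
The Cauchy–Schwarz inequality then gives $L_t-L_{t-1}\ge c\eta D(t-1,t+1)^4/\rho$.

Next take $s=T_0+1<t$. Then $|I|\le|\psi_t-\psi_{T_0}|+K\rho$ and $\|\psi_t-\psi_{T_0}\|\le K\rho$, so (18) is at most $K\eta\rho^3$. Also $B(s,t)=B(t,s)\le L_s$ by (18). Thus $L_t-L_s\le K\eta\rho^3$, and summing the increments of $L$ proves (17).

## 4 Fixed-point equations

The equations of [4] read, with $z$ standard normal,
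$$\sigma_*=g_{b-\alpha\chi/2}\big(\xi m+\sqrt{\alpha a}\,z\big),\qquad m=\frac{E[\xi\sigma_*]}A,\quad a=E\sigma_*^2,\quad \chi=\frac{E[z\sigma_*]}{\sqrt{\alpha a}}.\tag{19}$$
In terms of $w=\alpha\chi/(\eta m)$, the probability that $\sigma_*>s_k$ given $\xi$ is
$$\mathcal P_{\xi k}(m,a,w)=\Phi\Big(\frac{\xi m+(\eta mw-2b)\bar s_k}{\sqrt{\alpha a}}\Big).$$

On a small fixed neighbourhood of $(m,a,\alpha\chi)=(1,A,0)$, the map defined by (19) has values exponentially close to this point and exponentially small derivatives. So it has exactly one fixed point there, the retrieval solution, which we mark by a star. Exponentially close to $(1,A,0)$ the derivatives are $\tilde O(\rho)$, and the image of that point is $(m(1),a(1),\alpha G(1,0))$. With (11) we get
$$(m(t),a(t),w_t)=(m_*,a_*,w_*)+\tilde O(\rho^2)\quad(t\ge1),\qquad d_*:=A-2Am_*+a_*\asymp\rho/\theta.\tag{20}$$
Let $P^*_{\xi k}=\mathcal P_{\xi k}(m_*,a_*,w_*)$. The order parameters are affine in the $P_{\xi k}$. In particular,
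$$d_*-d(t+1)=2\sum_{\xi,k}\pi_\xi\Delta_k(\xi-\bar s_k)\big(P_{\xi k}(t+1)-P^*_{\xi k}\big).\tag{21}$$

We now fix $(\xi,k)$ and a time $t\ge2$, with $t\le e^{1/d_*}$ if $Q>2$. Let $n\in\{0,1\}$ be the parity of $t$.

**Reduction to one threshold.** Suppose that the states at times $1,\dots,t+1$ lie in $\{s_k,s_{k+1}\}$, and write them as $\bar s_k\pm\Delta_k/2$. The terms of (7) that do not involve these signs add up to $Z-z_{\xi k}+v_t$, where $v_0=0$ and
$$v_s=\psi_s+\nu_s,\qquad \nu_s=\delta_k(s)+w_s\bar s_k+W(s,0)(\xi-\bar s_k)\quad(s\ge1).\tag{22}$$
The term $w_s\bar s_k$ is the shift prescribed by the Maxwell construction.

Put $\omega(j,s)=\frac12\Delta_kW(j,s+1)$ and $\Omega_j=\sum_{s\ge0}\omega(j,s)$. By (10) and (16), $c_0\rho\le\Omega_j\le K\rho$ for $j\ge2$, with a constant $c_0>0$.

For a vector $x=(x_n,x_{n+2},\dots)$, define $M_j(x)$ recursively as the point where the decreasing function
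$$y\mapsto x_j-y+\sum_{s\le j-2}\omega(j,s)\,\operatorname{sign}(M_s(x)-y)\tag{23}$$
changes sign. Here and in the rest of this section the indices of $x$ and $M$ have parity $n$. Induction on $j$ gives three properties.

- $M_j$ is odd, is nondecreasing, and commutes with adding a constant to all coordinates. It is thus 1-Lipschitz in the maximum norm.
- $M_n=x_n$ and $|M_j-x_j|\le\Omega_j$.
- $M_j$ equals either an earlier $M_s$, or $x_j$ plus one of finitely many constants. So $\partial_nM_j=\mathbf 1\{M_j=x_n\}$ outside finitely many hyperplanes $x_s-x_{s'}=\text{const}$.

If $Q=2$, then $F_{\xi k}(t+1)=M_t(v)$, as one sees by setting $y=z_{\xi k}-Z$. If $Q>2$, the same holds when $\max_{s\le t}|\psi_s|\le c\theta$, because different thresholds are a distance of order $\theta$ apart. That condition fails with probability at most $2t\exp(-c\theta^3/\rho)\le\rho^3$.

Expanding (9) in $M_t(v)-v_t=O(\rho)$, and writing $X_s=v_s-v_t$, we obtain
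$$P_{\xi k}(t+1)=E\,\Phi(v_t-z_{\xi k})+E[\varphi(v_t-z_{\xi k})M_t(X)]+\tilde O(\rho^3).\tag{24}$$
The first term is $\mathcal P_{\xi k}(m(t),a(t),w_t)+O(\rho W(t,0))$. By (20), it differs from $P^*_{\xi k}$ by $\tilde O(\rho^3)+O(\rho W(t,0))$. Here $W(t,0)$ vanishes for even $t$, and is $\tilde O(\rho^{3/2})$ for odd $t\ge3$ by (16).

**Reflection symmetry.** The weight $\varphi(v_t-z_{\xi k})$ has mass $(1+o(1))\rho_{\xi k}$. After normalization it amounts to conditioning on $Z+\psi_t=z_{\xi k}-\nu_t$. Under this conditioning $X=\mu+\zeta$, where $\zeta$ is centred Gaussian, $\mu_t=\zeta_t=0$, and
$$\mu_s=\nu_s-\nu_t+(z_{\xi k}-\nu_t)\frac{E[(\psi_s-\psi_t)\psi_t]}{1+\|\psi_t\|^2},\qquad \nu_0=0.\tag{25}$$
The last term is $O(\theta r_s^2)$ by (12) and (15). Using (16) and (20) we find
$$\begin{aligned}n=1:&\quad \mu_1=w_1(\xi-\bar s_k)+\tilde O(\rho^{3/2}),&&\mu_s=\tilde O(\rho^{3/2})\quad(s\ge3),\\ n=0:&\quad \mu_0=O(\rho),&&\mu_s=\tilde O(\rho^{7/4})\quad(s\ge2).\end{aligned}\tag{26}$$

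Since $M_t$ is odd, $EM_t(\zeta)=0$. Since it is 1-Lipschitz, dropping the $\mu_s$ with $s>n$ costs at most their maximum modulus. It remains to vary the coordinate $n$. Let
$$\Psi(\lambda)=\Pr\{M_t(x)=x_n\},\qquad x=\zeta+\lambda e_n,$$
with $e_n$ the corresponding unit vector. Then $\Psi(\lambda)$ is the derivative of $EM_t(x)$, and
$$P_{\xi k}(t+1)-P^*_{\xi k}=(1+o(1))\,\rho_{\xi k}\int_0^{\mu_n}\Psi(\lambda)\,d\lambda+\begin{cases}\tilde O(\rho^{5/2}),&n=1,\\ \tilde O(\rho^{11/4}),&n=0.\end{cases}\tag{27}$$

We shall prove that
$$\Psi(\lambda)=\tilde O(\Pi_t)\ \text{ for all }\lambda,\qquad \Psi(\lambda)\ge\theta^{-K}e^{-K\sqrt t}\,\Pi_t\ \text{ for }|\lambda|\le c_0\rho/4,\tag{28}$$
where
$$\Pi_t=\prod_{s=n,n+2,\dots,t-2}\frac\rho{r_s}=(\theta\rho)^{\frac23(2^{-n}-2^{-t})}.$$

**Upper bound on the memory.** The conditioning multiplies the variance of any linear combination of the $\psi_s$ by a factor in $[1/2,1]$. It changes the covariance of $X_s$ and $X_{s'}$ by $O(r_s^2r_{s'}^2)$. So (12) and (15) give
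$$|E\zeta_s\zeta_{s'}|\le Kr_{s'}^2\quad(s\le s'),\qquad \|\zeta_s\|\ge cr_s\quad(s\in\mathcal I),\tag{29}$$
where $\mathcal I$ is the set of indices $s\le t-2$ with $r_s\ge\theta\rho$.

This set has $O(\ln\theta)$ elements, and $r_{s+2}/r_s\le\theta^{-3/4}$ on it. The correlation matrix of $(\zeta_s)_{s\in\mathcal I}$ is therefore within $o(1)$ of the identity in operator norm. Consequently, for every $\mathcal I'\subset\mathcal I$,
$$\Pr\{|x_s|\le K\rho\text{ for all }s\in\mathcal I'\}=\tilde O\Big(\prod_{s\in\mathcal I'}\rho/r_s\Big).\tag{30}$$

Suppose that $M_t=x_n$. Then $|x_n|\le K\rho$, because $x_t=0$. Let $u$ be the first index with $M_u\ne x_n$, and put $u=\infty$ if there is none. Then $|x_s|\le K\rho$ for all $s<u$.

The case $u\notin\mathcal I$ has probability $\tilde O(\Pi_t)$ by (30), since the factors of $\Pi_t$ outside $\mathcal I$ have product at least $\theta^{-4/3}$.

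If $u\in\mathcal I$, the sequence $M_j$ has left $x_n$ and later returned to it. We have $M_u=x_u\pm\Omega_u$; fix $u$ and the sign. Define $M'_j$ for $j\ge u$ by starting from $M'_u=x_u\pm\Omega_u$ and dropping the terms $s<u$ from (23). By (16), the dropped weights at any $j\ge u+2$ sum to at most
$$\kappa=\tilde O(\rho^2/r_{u-1}).$$
If $|M_s-M'_s|\le\kappa$ for $u\le s<j$, then (23) at $y$ lies between its primed version at $y+\kappa$ and at $y-\kappa$. By induction $|M_j-M'_j|\le\kappa$ for all $j\ge u$. In particular $|x_n-M'_t|\le\kappa$, where $M'_t$ is a 1-Lipschitz function of $x_u,\dots,x_t$.

Write $\zeta_n-E[\zeta_n\mid\zeta_s,\ n<s<u]=\beta U$ with $U$ standard normal. The bound on the correlation matrix gives $\beta\ge cr_n$. Condition on the part of $\zeta$ that is independent of $U$. This fixes $x_s$ for $n<s<u$. The coordinates $x_j$ with $j\ge u$ depend on $U$ with slopes of modulus at most $Kr_u\le\beta/2$.

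So $x_n-M'_t$ increases in $U$ with slope at least $\beta/2$. The conditional probability that $|x_n-M'_t|\le\kappa$ is thus at most $K\kappa/r_n$. With (30), this case has probability
$$\tilde O\Big(\frac\rho{r_{u-1}}\prod_{n\le s<u}\frac\rho{r_s}\Big)=\tilde O(\Pi_t),$$
because $\rho/r_{u-1}=(\theta\rho)^{2^{-u}}\le(\theta\rho)^{\frac232^{-u}}=\prod_{s\ge u}\rho/r_s$. Summing over $u\in\mathcal I$ and the sign proves the first half of (28).

**Lower bound on the memory.** If $|\lambda|\le c_0\rho/4$ and all $|\zeta_s|<c_0\rho/4$, then $|x_j-x_n|<\Omega_j$ for every $j>n$. By induction all $M_j$ then equal $x_n$.

We bound the probability of this event by a standard chaining argument [15]. It uses Šidák's inequality [16]: centred jointly Gaussian variables satisfy $\Pr\{|Y_i|\le y_i\ \forall i\}\ge\prod_i\Pr\{|Y_i|\le y_i\}$.

By (4) and (12), $\|\zeta_s-\zeta_{s'}\|^2\le K\sum_{s\le j<s'}D(j,j+2)^2$. By (17) and the Cauchy–Schwarz inequality,
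$$\sum_{T_0<j<t}D(j,j+2)^2\le K\rho^2\sqrt t.\tag{31}$$
So for each $i\ge0$ the indices in $(T_0,t]$ have a net of radius $2^{-i}\rho$ with at most $K4^i\sqrt t$ points. Link each point of the $i$-th net to a nearest point of the preceding net, and each point of the zeroth net to $t$.

An increment of $\zeta$ along a link of level $i$ has norm at most $K2^{-i}\rho$. We require it to be at most $c_0\rho\,2^{-i/2}/16$ in modulus, which has probability at least $\exp(-Ke^{-c2^i})$. These requirements imply $|\zeta_s|<c_0\rho/4$ for $s>T_0$, and the product of their probabilities is at least $e^{-K\sqrt t}$.

For each of the $O(\ln\theta)$ remaining indices, $\Pr\{|\zeta_s|<c_0\rho/4\}\ge c\rho/r_s$. Šidák's inequality, applied to all these conditions together, completes the proof of (28).

**The exponents.** We insert (28) into (27) and (21), and recall that $d_*\asymp\rho/\theta$. The upper bound is $\tilde O(\rho^2\Pi_t)$. For $n=1$, (26) shows that $(\xi-\bar s_k)\mu_1\asymp\rho$ is positive for every pair, so the main terms in (21) cannot cancel. They dominate the remainder for $t\le c\alpha^{-2}$, because $7/3<5/2$. We have proved the following.

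**Theorem 1.** *Let the patterns be symmetric and strictly stable, and let the network start in a pattern. Put*
$$\gamma_t=\tfrac73-\tfrac43\,2^{-t}\quad(t\text{ even}),\qquad \gamma_t=\tfrac83-\tfrac43\,2^{-t}\quad(t\text{ odd}).$$
*There are $c,K,\alpha_0>0$, depending only on $\mathcal S,\pi,b$, such that the following holds for $\alpha<\alpha_0$.*

*(i) For $3\le t\le e^{1/d_*}$, and for all $t\ge3$ if $Q=2$,*
$$|m(t)-m_*|+|a(t)-a_*|+|d(t)-d_*|\le\alpha^{-K}d_*^{\gamma_t}.$$

*(ii) For even $t$ with $4\le t\le c\alpha^{-2}$,*
$$d_*-d(t)\ge\alpha^Ke^{-K\sqrt t}\,d_*^{\gamma_t}.$$

In particular, let $\alpha\to0$ and $t\to\infty$ with $t=o(\alpha^{-2})$. Then
$$|d(t+1)-d(t)|=d_*^{7/3+o(1)}.\tag{32}$$
Any single number misses $d(t)$ or $d(t+1)$ by at least half this amount, and $d_*$ achieves the same exponent.

## 5 Results for $Q=2$ and $Q=3$

In this section the states are equidistant and the patterns uniform. For $Q=3$ we take $0<b<1$. The network still starts in a pattern.

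**Odd times.** For $n=0$ we have $\psi_0=0$ and $\|\psi_t\|^2=d_*/A+\tilde O(\rho^2)$. So (25) becomes
$$\eta\mu_0=2b\bar s_k(1-m_*)-\alpha\chi_*\bar s_k-(2b\bar s_k-\xi)\,d_*/A+\tilde O(\rho^2).$$
For $Q=2$ the main term is $\xi d_*$.

For $Q=3$ let $p_0=\Pr\{\xi=0,\sigma(1)\ne0\}$ and $p_1=\Pr\{\xi\ne0,\sigma(1)=0\}$. Up to errors $o(d_*)$,
$$d_*=p_0+p_1,\qquad A(1-m_*)=p_1,\qquad A\alpha\chi_*=bp_0+(1-b)p_1.$$
By symmetry it suffices to take $\bar s_k=1/2$. To the same accuracy,
$$A\eta\mu_0=\begin{cases}-\frac32bp_0-\frac12(1-b)p_1,&\xi=0,\\[2pt] (1-\frac32b)p_0+\frac12(1+b)p_1,&\xi=1.\end{cases}$$
The first pair is dominant for $b\le1/2$. The second is dominant for $b\ge1/2$, and $p_0=o(p_1)$ if $b>1/2$.

In both models, therefore, $(\xi-\bar s_k)\mu_0\ge c\rho$ for all dominant pairs. The other pairs contribute exponentially less to (21), and so does the remainder in (27), since $8/3<11/4$. Hence *for these two models Theorem 1(ii) also holds for odd $t$ with $3\le t\le c\alpha^{-2}$.*

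**The short-memory scheme.** The scheme of [4] is (5)–(6) with only the term $s=t-1$ kept in the local field. Its coefficient $G(t,t-1)$ is called $\chi(t-1)$ there. We denote the resulting Hamming distance by $\hat d(t)$. Fix $t\ge4$ and allow constants to depend on $t$.

We define $W(t,s)$ and $w_t$ from the responses of this truncated process. The proofs of (10)–(16), (20) and the upper bound in (28) apply unchanged, because they use only that the feedback kernel lies between $0$ and $W$. The omitted weight $\ell_t=w_t-W(t,t-1)$ satisfies
$$\ell_t\asymp\rho^2/r_{t-3}=\rho\,(\theta\rho)^{2^{2-t}}.\tag{33}$$

The upper bound follows from (16), and it implies that $\Omega_j\asymp\rho$ still holds for $2\le j\le t$. For the lower bound, (9) gives for a dominant pair
$$\ell_t\ge c\rho\Pr\{M_{t-1}(v)=M_{t-3}(v)\}-O(\rho^3).$$
The event occurs if $|v_{t-1}-M_{t-3}|<\Omega_{t-1}$. For $t=4$ we have $M_{t-3}=v_{t-3}$. For $t\ge5$ we have $M_{t-3}=v_{t-3}+\Omega_{t-3}$ whenever $v_{t-5}-v_{t-3}>K\rho$.

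It therefore suffices that $\psi_{t-3}-\psi_{t-1}$ lie in a certain interval of length $\asymp\rho$ within $O(\rho)$ of zero and, if $t\ge5$, that $\psi_{t-5}-\psi_{t-1}>r_{t-5}$. By (12) and (15), these variables have norms $\asymp r_{t-3}$ and $\asymp r_{t-5}$, and correlation $o(1)$. The probability is thus at least $c\rho/r_{t-3}$, which proves (33).

For $s\ge2$, (22) now reads $\nu_s=\delta_k(s)+(w_s-\ell_s)\bar s_k$. So the first term of (24) is $P^*_{\xi k}-\rho_{\xi k}\bar s_k\ell_t+o(\rho\ell_t)$.

The second term of (24) is $o(\rho\ell_t)$. Indeed, $\mu_n=O(\rho)$ contributes $\tilde O(\rho^{\gamma_{t+1}})$, and $\gamma_{t+1}>9/4\ge2+2^{2-t}$. The other $\mu_s$ are $O(\ell_t)$. They act only when $M_t=M_{t-2}$, which requires $|x_{t-2}|\le K\rho$. For any choice of the means this has probability $O(\rho/r_{t-2})=o(1)$.

Thus (21) gives
$$\hat d(t+1)-d_*=2\ell_t\sum_{\xi,k}\pi_\xi\Delta_k(\xi-\bar s_k)\bar s_k\,\rho_{\xi k}+o(\rho\ell_t).$$
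For $Q=3$ the dominant terms of the sum are all negative if $b<1/2$ and all positive if $b>1/2$. Comparison with Theorem 1 gives the second result.

**Theorem 2.** *Take $\mathcal S=\{-1,0,1\}$, uniform patterns, $b\in(0,1)\setminus\{1/2\}$ and a start in a pattern. For every fixed $t\ge5$, as $\alpha\to0$,*
$$|\hat d(t)-d(t)|=d_*^{\,2+2^{3-t}+o(1)}\ \gg\ d_*-d(t)=d_*^{\gamma_t+o(1)}.$$

At the fifth step, the last one written out in [4], the exponents are $9/4$ and $21/8$.

**Arbitrarily late times for $Q=2$.** Here $d=2(1-m)$, and by symmetry we may set $\xi=1$. Put $y_*=\theta m_*$, so that $m_*=2\Phi(y_*)-1$ and $\varphi(y_*)=(1+o(1))\rho$. Let $\bar M_t$ be defined by (23) with weights $\sqrt\alpha\,G(j,s+1)$, whose sum over $s$ is $O(\rho)$. Then $\sigma(t+1)$ is the sign of $\bar M_t(x)$ at $x_s=\phi_s+\theta m(s)+\sqrt\alpha\,G(s,0)$.

The variable $\bar M_t(\phi)$ is an odd 1-Lipschitz function of a standard Gaussian vector. The Gaussian isoperimetric inequality [15,17] states that a 1-Lipschitz function with median $0$ is at least $-y$ with probability at least $\Phi(y)$, for $y\ge0$. Induction from $m(0)=1$ gives
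$$\sigma(t+1)\ge\tilde\sigma:=\operatorname{sign}(y_*+\bar M_t(\phi)),\qquad m(t+1)\ge E\tilde\sigma\ge m_*.\tag{34}$$

We first examine near-equality. Suppose that
$$m(t+1)-m_*\le\varepsilon\theta\rho^3,\qquad \varepsilon\le1.\tag{35}$$
Write $\phi_s=(1-b_s)\phi_t+\zeta_s$ with $b_s=1-q(s,t)$. Then $0\le b_s=o(1)$, the vector $\zeta$ is independent of $\phi_t$, and $\|\zeta_s\|^2\le2b_s$. Moreover
$$\bar M_t(\phi)=\phi_t+H(\phi_t),\qquad H(y)=\bar M_t\big((\zeta_s-yb_s)_s\big).$$

The random function $H$ is nonincreasing, has slope $o(1)$ and is bounded by $K\rho$. Also $EH(0)=0$. Let $\hat y$ solve $\hat y+H(\hat y)=-y_*$, and put
$$V=EH(0)^2\le K\rho^2,\qquad R=E[H(\hat y)-H(0)]\ge0.$$
Since $\Pr\{\tilde\sigma=1\}=E\Phi(y_*+H(\hat y))$, Taylor's formula gives
$$\tfrac12(m(t+1)-m_*)\ge\rho\big[(1-o(1))R-(\tfrac12+o(1))\theta V\big].\tag{36}$$
In particular $R\le K\theta\rho^2$. For $y\in[1-y_*,0]$ we have $H(0)\le H(y)\le H(\hat y)$. Hence $\|H(y)-H(0)\|^2\le K\rho R$, and $\operatorname{Var}H(y)=V+o(\rho^2)$.

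Let $\iota(y)$ be the $L^2$ distance of $H(y)$ from the affine functions of $\zeta$. Almost surely $H(y)$ locally follows a single coordinate $s$. Then $H'(y)=-b_s$, while the squared gradient in standard Gaussian coordinates is $\|\zeta_s\|^2\le2b_s$. The Hermite expansion therefore gives
$$-2\frac{d}{dy}EH(y)\ge E|\nabla H(y)|^2\ge\operatorname{Var}H(y)+\iota(y)^2.$$
Integrating over $[1-y_*,0]$ and comparing with (35) and (36), we find a $y$ with $\iota(y)^2\le(K\varepsilon+o(1))\rho^2$.

The variable $H(y)/\rho$ is bounded by $K$, so it can be close to a Gaussian variable in $L^2$ only if its variance is small. Thus $V/\rho^2\to0$ as $\varepsilon,\alpha\to0$, uniformly in $t$. By (34) and (35),
$$\Pr\{\sigma(t+1)\ne\operatorname{sign}(y_*+\phi_t)\}\le\varepsilon\theta\rho^3+2\rho(\sqrt V+R).$$
Consequently (35) implies
$$\|\sigma(t+1)-\operatorname{sign}(y_*+\phi_t)\|\le\varepsilon'\rho,\qquad \varepsilon'\to0\ \text{ as }\varepsilon,\alpha\to0.\tag{37}$$

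We now exclude (37) at two consecutive late times. The argument is a form of the Almeida–Thouless instability, in the spirit of Bolthausen's conditioning method [18]. By (17), $D(t,t+2)\to0$. So if (35) holds at $t$ and at $t+1$, with $t$ large, then in addition to (37) we have
$$\|\sigma(t)-\operatorname{sign}(y_*+\phi_{t+1})\|\le2\varepsilon'\rho.$$

Let $\mathcal F_j$ be generated by $\phi_0,\dots,\phi_{j-1}$, and put
$$\epsilon_j=\min_{u\in\{t,t+1\}}\|\sigma(u)-E[\sigma(u)\mid\mathcal F_j]\|.$$
Then $\epsilon_0\ge\rho$ and $\epsilon_{t+1}=0$.

Given $\mathcal F_{j+1}$, the standard deviation $\beta$ of $\phi_u$ equals the distance of $\sigma(u)$ from the span of $\sigma(0),\dots,\sigma(j)$. These variables are $\mathcal F_j$-measurable, so $\epsilon_j\le\beta\le Kr_0$. The conditional mean of $\phi_u$ is within $\beta$ of $-y_*$ with probability at least $\rho\beta$. On that event $\operatorname{sign}(y_*+\phi_u)$ has conditional variance at least an absolute constant $c_2\in(0,1)$. Hence
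$$\epsilon_{j+1}\ge\sqrt{c_2\rho\,\epsilon_j}-2\varepsilon'\rho.$$
If $\varepsilon'\le c_2/8$, this keeps $\epsilon_j\ge c_2\rho/4$ for all $j$, a contradiction. Since $\theta\rho^3\asymp\alpha^{-2}d_*^3$, we obtain, together with Theorem 1(i), the last result.

**Theorem 3.** *Take $Q=2$ and a start in a pattern. For every sufficiently small $\alpha$ there is a $t_0(\alpha)$ such that, for all $t\ge t_0$,*
$$c\,\alpha^{-2}d_*^{3}\ \le\ d_*-\min\{d(t),d(t+1)\}\ \le\ \alpha^{-K}d_*^{7/3}.$$

## 6 Concluding remarks

For small loading, symmetric strictly stable patterns and a start in a pattern, the Maxwell construction of [4] has the best accuracy exponent that a stationary description can have at times $1\ll t\ll\alpha^{-2}$. The exponent is $7/3$ for every finite $Q$. It is set by a remanence of the initial state, which makes the Hamming distance oscillate with period two. For $Q=2$ the fixed-point equations remain inexact at arbitrarily late times.

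We have not shown that the exponent $7/3$ survives when $t\to\infty$ is taken first. For $Q=2$ the restriction on $t$ comes only from (31), and it would disappear if $\sum_{j>T_0}D(j,j+2)^2=o(\rho^2/\alpha)$. Noisy initial states and loadings near the critical capacity have not been treated.

## Appendix: Derivation of the exact scheme

We use the dynamic cavity method, as in [10], combined with a smoothing of the gain function. Here $\alpha$ and the time horizon are fixed, and constants may depend on them.

### A1: Nondegeneracy

We have $q(0,0)=A>0$. Suppose that $q$ is nonsingular up to time $t$. Then $\phi_t$ has positive variance given $\xi,\phi_0,\dots,\phi_{t-1}$, and these variables determine $\sigma(0),\dots,\sigma(t)$. So $h(t)$ has no atoms, and $\sigma(t+1)$ is not a function of the earlier states. Hence $q$ is nonsingular up to time $t+1$.

Differentiating the Gaussian density shows that the responses exist and equal
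$$G(t+1,s)=\alpha^{-1/2}\sum_{j\le t}(q^{-1})_{sj}\,E[\phi_j\sigma(t+1)],\tag{38}$$
with $q$ restricted to the times $0,\dots,t$. The same argument applies to the short-memory scheme.

### A2: Smooth gain functions

Replace $g_b$ by a smooth function with values in $[-1,1]$ and bounded derivatives. As $N\to\infty$ at fixed $C$, site averages converge in probability to expectations at the root $o$ of a Poisson$(C)$ Galton–Watson tree. The vertices carry independent pattern vectors $\vec\xi_i$.

Let $\sigma_o(t;\vartheta)$ be the state of the root when the fields $\vartheta$ act on it. Let $\sigma_j(t;\vartheta)$ be the same quantity for the subtree of a child $j$. These subtrees are independent copies of the whole tree, and
$$h_o(t)=\vartheta_t+\sum_jJ_{oj}\,\sigma_j\big(t;J_{oj}\sigma_o(\cdot)\big).\tag{39}$$
Given $\vec\xi_o$, the variable $\sqrt C\,J_{oj}$ is uniformly sub-Gaussian. Also $|J_{oj}|\le K$.

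Let $\Lambda_j(t)$ be the supremum over $\vartheta$ of the moduli of the first and second derivatives of $\sigma_j(s;\vartheta)$, $s\le t$. Differentiating (39) bounds $\Lambda_o(t+1)$ by a polynomial in $\sum_jJ_{oj}^2\Lambda_j(t)$. By Hölder's inequality and induction, all moments of $\Lambda_o(t)$ are bounded uniformly in $C$. Therefore, up to an error $O(C^{-1/2})$ in $L^1$,
$$h_o(t)=\vartheta_t+\sum_jJ_{oj}\sigma_j(t;0)+\sum_{s<t}\Big(\sum_jJ_{oj}^2\,\partial_s\sigma_j(t;0)\Big)\sigma_o(s).\tag{40}$$

Let $Y_j$ be a function of the subtree of $j$, bounded in $L^2$. Then
$$C\,E[J_{oj}^2Y_j\mid\vec\xi_o]=\frac1{CA^2}\sum_{\mu,\nu}\xi_o^\mu\xi_o^\nu\,E[\xi_j^\mu\xi_j^\nu Y_j]=\alpha EY_j+o(1)\quad\text{in probability}.\tag{41}$$
Indeed, the terms $\mu\ne\nu$ have mean zero and total variance $O(C^{-2})$ by Bessel's inequality. By the same inequality, replacing $(\xi_j^\mu)^2$ by $A$ in the diagonal terms costs $O(C^{-1/2})$. The law of large numbers then applies.

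Reversing the sign of a pattern $\mu\ge2$ preserves the dynamics and the law of the patterns, so $E[\xi_j^\mu\sigma_j(t;0)]=0$. Given $\vec\xi_o$, the first sums in (40) at the various times form a compound Poisson vector. Its means are $\xi_o^1E[\xi_j^1\sigma_j(t;0)]/A$, its covariances are given by (41), and its higher cumulants tend to zero. The sums in parentheses have means given by (41) and variances $O(1/C)$.

Assume that $(\xi_o^1,\sigma_o(\cdot;\vartheta))$ converges in law up to time $t$, for every $\vartheta$, to the process (5) with the fields $\vartheta$ added. The mean responses then converge too, because the second derivatives are bounded in mean. So (40) converges to (5), and the convergence extends to time $t+1$.

### A3: Step gain functions

Choose smooth gain functions that agree with $g_b$ outside $\varepsilon$-neighbourhoods of its jumps. By A1, (38) and induction, their limiting processes converge to (5)–(6) as $\varepsilon\to0$.

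To compare the networks themselves we use the following bound. For $0<\delta<1$ and $C\ge1/\delta$, with probability tending to one as $N\to\infty$,
$$\sum_i|(Jf)_i|\le K\sqrt\delta\,N\quad\text{for all }f\in[-1,1]^N\text{ with }\sum_i|f_i|\le\delta N.\tag{42}$$

To prove it, condition on the patterns and write $J_{ij}=c_{ij}\mathcal J_{ij}$. The mean $\bar J$ over the $c_{ij}$ has operator norm $1+o(1)$, so it satisfies (42). For $J-\bar J$, convexity reduces the claim to bounding $f'\cdot(J-\bar J)f$ for $f'\in\{\pm1\}^N$ and $f\in\{0,\pm1\}^N$ with at most $\lceil\delta N\rceil$ nonzero entries. For $\lambda=\delta^{-1/2}$,
$$\ln Ee^{\lambda f'\cdot(J-\bar J)f}\le\lambda^2\sum_if_i^2\,\frac CN\sum_j\mathcal J_{ij}^2e^{2\lambda|\mathcal J_{ij}|}\le KN.$$
The last step uses the sub-Gaussian bound and the law of large numbers for each of the finitely many values of $\vec\xi_i$. Markov's inequality and a union bound over at most $6^N$ pairs give (42).

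Finally, take the limits $N\to\infty$, $C\to\infty$ and $\varepsilon\to0$, in this order. Suppose that the mean absolute difference between the smoothed and the original states at time $t$ tends to zero. By (42), so does the difference between their fields. The limiting field has no atoms, so the states at time $t+1$ agree in the same sense. This proves (5)–(6) for the dynamics (2).
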